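\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xs}{X_\star}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Dimension-Free Global Convergence Rates\\ of Nuclear Norm Minimization IRLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"ummerle, Masak and St\"oger proved that iteratively reweighted least squares (IRLS) for nuclear norm minimization converges with factor $1-C/(\eta_1d)$ under a null space property with constant $\eta_r<3/5$. They obtained a dimension-free rate only in a neighborhood of the solution that shrinks with the dimension $d$, and asked whether this can be avoided. We prove a dimension-free linear rate from every initialization and for every $\eta_r<1$, provided that each weighted least squares system is reused for a correction step. For Gaussian measurements, one extra right-hand side per iteration suffices. Under the null space property alone, $O(\sqrt d)$ suffice, which does not change the order of the cost of an iteration with a direct solver. We also settle the question for the original algorithm. It has a dimension-free basin for Gaussian measurements, but in the worst case it stalls for $\Omega(\delta^2d)$ iterations at relative distance $\delta$ from the solution.
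\end{abstract}

\section{Introduction}
Let $\Xs\in\R^{d_1\times d_2}$ have rank $r$, or be close to such a matrix. Suppose that we observe $y=\A(\Xs)\in\R^m$, where $\A$ is linear and $m<d_1d_2$. The usual convex way to recover $\Xs$ is to solve
\begin{equation}\label{eq:nnm}
\min_X\nuc X\quad\text{subject to}\quad\A(X)=y.
\end{equation}
IRLS replaces \eqref{eq:nnm} by a sequence of weighted least squares problems, whose weights are built from the previous iterate. Every reweighting produces a new linear system, so it matters how many reweightings are needed.

K\"ummerle, Masak and St\"oger \cite{KMS} gave the first convergence rates for this method. They showed that harmonic-mean weights define a global quadratic majorizer of the smoothed nuclear norm. Write $d=\min(d_1,d_2)$, and let $\eta_r$ be the constant in the null space property (NSP) of order $r$. For $\eta_r<3/5$, their algorithm \texttt{MatrixIRLS} converges globally with factor $1-C/(\eta_1d)$ \cite[Theorem 3]{KMS}. For $\eta_r<1/3$, this extends to approximately low-rank matrices \cite[Theorem 4]{KMS}. The factor becomes dimension-free within distance $\sigma_r(\Xs)/(9\max(\eta_1\sqrt d,2))$ of $\Xs$ \cite[Theorem 5]{KMS}. In their conclusion they ask whether a better method or a better proof gives a dimension-free basin in the worst case.

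The factor $d$ has a simple origin. A quadratic model overcharges any large low-rank component that the iterate is missing. We let the model pay for such a component in nuclear norm instead. This leads to the following results, which Table~\ref{tab} compares with those of \cite{KMS}.

\begin{itemize}
\item \textbf{A Dimension-Free Global Rate.} With a correction step, \texttt{MatrixIRLS} converges from any initialization with a factor that depends only on $\eta_r$ (Theorem~\ref{thm:global}). This holds for all $\eta_r<1$ and covers approximately low-rank matrices. The correction reuses the linear system of the current iteration $O(\sqrt d)$ times.
\item \textbf{One Extra Solve for Gaussian Measurements.} A single closed-form correction already replaces $\eta_1d$ by a condition number $\kappa\le\eta_1d$. For Gaussian measurements $\kappa$ is bounded by an absolute constant. The total number of least squares solves per digit of accuracy is then bounded as well (Corollary~\ref{cor:gauss}).
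\item \textbf{The Basin of the Original Algorithm.} Without correction, the rate is dimension-free in a basin of radius proportional to $\sigma_r(\Xs)/(\eta_1\sqrt\kappa)$ (Theorem~\ref{thm:local}). Under the NSP alone, the order $\sigma_r(\Xs)/\sqrt d$ cannot be improved (Theorem~\ref{thm:lower}). A positive answer to the question of \cite{KMS} therefore requires a change of method.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Guarantees for a rank-$r$ ground truth. Basin radii are relative to $\sigma_r(\Xs)$ and omit factors depending on $\eta_r$.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & NSP range & Global factor & Dimension-free rate within\\
\midrule
\cite{KMS} & $\eta_r<3/5$ & $1-c/(\eta_1d)$ & $1/\max(\eta_1\sqrt d,2)$\\
Here, no correction & $\eta_r<1$ & $1-c/(\eta_1d)$ & $1/(\eta_1\sqrt\kappa)$\\
Here, one greedy step & $\eta_r<1$ & $1-c/\kappa$ & any distance, if $\kappa=O(1)$\\
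Here, $\lceil\sqrt d\,\rceil$ accelerated steps & $\eta_r<1$ & $1-c$ & any distance\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:algo} introduces the majorizer and the algorithm, and Section~\ref{sec:rates} states the convergence results. Appendix~\ref{app:main} contains their proofs, and Appendix~\ref{app:comp} contains two standard arguments.

\paragraph{Notation.} We write $\|\cdot\|$, $\fro\cdot$ and $\nuc\cdot$ for the spectral, Frobenius and nuclear norms, $\ip{\cdot,\cdot}$ for the Frobenius inner product, and $|\cdot|$ for the Euclidean norm. We set $D=\max(d_1,d_2)$ and $\beta_r(X)=\sum_{i>r}\sigma_i(X)$. A matrix $X$ is \emph{feasible} if $\A(X)=y$. The orthogonal projection onto $(\ker\A)^\perp$ is $\Pi$.

\section{Related Work}\label{sec:related}
\paragraph{Low-Rank Matrix Recovery.}
Under restricted isometry, restricted curvature or Gaussian assumptions, fast global rates are known for projected gradient methods that are given the rank or a nuclear norm radius \cite{JMD,ANW,ORS}. Under sharpness assumptions, restarted first-order methods converge linearly \cite{RBA,Col,DW}. For example, the mirror descent method of Ding and Wang \cite{DW} needs $O(r\log d)$ steps per digit for Gaussian measurements. The steps of these methods are cheaper than a reweighting. Our results concern IRLS, and we do not claim a smaller total running time than theirs.

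\paragraph{Low-Rank IRLS.}
One-sided weights go back to \cite{FRW,MF} and harmonic-mean weights to \cite{KS}. The closest work is \cite{KMS}. We use its weights, its smoothing rule and its majorization theorem, as well as its way of bounding the smoothing parameter from below. Our corrections are computed with known tools. One is a generalized conditional gradient step \cite{DHM,ZSY} with several singular vectors, as in \cite{AHHL}. The other is FISTA \cite{BT}. The new ingredient is Lemma~\ref{lem:key}, which shows that these steps remove the dimension from the IRLS rate.

\paragraph{IRLS for Sparse Recovery.}
For $\ell_1$-minimization, a local linear rate is due to \cite{DDFG} and a global, dimension-dependent one to \cite{KMVS}. Aravkin, Burke and He \cite{ABH} showed that a smoothing rule can fail for NSP constants near one, and repaired this by scaling the smoothing parameter. Our parameter $\theta$ plays the same role.

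\section{The Corrected \texttt{MatrixIRLS} Algorithm and Its Majorization Properties}\label{sec:algo}
\subsection{Harmonic-Mean Weights and Basic Properties}
For $\eps>0$, let $\J_\eps(X)=\sum_{i\le d}j_\eps(\sigma_i(X))$, where $j_\eps(\sigma)=\sigma$ for $\sigma>\eps$ and $j_\eps(\sigma)=\sigma^2/(2\eps)+\eps/2$ otherwise. Put $\J_0=\nuc\cdot$. Then $\J_\eps$ is nondecreasing in $\eps$, and $\nuc X\le\J_\eps(X)\le\nuc X+d\eps/2$.

Let $L_1$ and $L_2$ be obtained from $(XX^\top)^{1/2}$ and $(X^\top X)^{1/2}$ by raising all eigenvalues below $\eps$ to $\eps$. The \emph{harmonic-mean weight operator} $W=W_{X,\eps}$ is defined by
\[
W^{-1}(G)=\tfrac12(L_1G+GL_2).
\]
In singular bases of $X$, it multiplies the entry $(i,j)$ by $2/(\max(\sigma_i,\eps)+\max(\sigma_j,\eps))\le1/\eps$. We write $\|Z\|_W^2=\ip{Z,W(Z)}$.

By \cite[Proposition 1]{KMS}, the matrix $Q:=W(X)$ is the gradient of $\J_\eps$ at $X$. It has the singular vectors of $X$ and the singular values $\min(1,\sigma_i/\eps)$. Since $\sigma-\sigma^2/\eps\le\eps/4$,
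\begin{equation}\label{eq:Q}
\|Q\|\le1,\qquad\ip{Q,X}\ge\nuc X-d\eps/4.
\end{equation}
In particular, $\J_\eps$ is $1$-Lipschitz in nuclear norm. The majorization theorem \cite[Theorem 1]{KMS} states that
\begin{equation}\label{eq:maj}
\J_\eps(Z)\le\J_\eps(X)+\tfrac12\|Z\|_W^2-\tfrac12\|X\|_W^2\qquad\text{for all }Z.
\end{equation}

\subsection{A Tighter Majorizer}
We write the next iterate as $Z+U$, bound $\J_\eps(Z+U)$ by $\J_\eps(Z)+\nuc U$, and apply \eqref{eq:maj} to $Z$ only. Fix a feasible $X$ and $\eps>0$. Let $\Pi_W(V)$ be the minimizer of $\|Z\|_W$ subject to $\A(Z)=\A(V)$. This is a linear map of $V$, and one evaluation is one weighted least squares solve. Define
\[
Z(U)=\Pi_W(X-U),\qquad G(U)=W(Z(U)),\qquad\Delta(G)=\ip{G-Q,W^{-1}(G-Q)}.
\]
The ordinary IRLS step is $Z(0)$.

\begin{proposition}[Descent of the Corrected Step]\label{prop:descent}
For every $U$, the matrix $X^+=Z(U)+U$ is feasible, $G(U)\perp\ker\A$, and $\J_\eps(X)-\J_\eps(X^+)\ge\Phi(U)$, where
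\begin{equation}\label{eq:Phi}
\Phi(U):=\tfrac12\|X\|_W^2-\tfrac12\|Z(U)\|_W^2-\nuc U=\tfrac12\Delta(G(U))+\ip{G(U),U}-\nuc U.
\end{equation}
\end{proposition}

For a singular value decomposition $G=\sum_{i\le d}\gamma_iu_iv_i^\top$ with $\gamma_1\ge\gamma_2\ge\cdots$, set
\[
S(G)=\sum_{i\le d}(\gamma_i-1)_+u_iv_i^\top,\qquad S_s(G)=\sum_{i\le s}(\gamma_i-1)_+u_iv_i^\top,\qquad s:=\lfloor m/D\rfloor+1\le d.
\]
Thus $G-S(G)$ is the Frobenius projection of $G$ onto the spectral unit ball. The next lemma says that this projection is an approximate subgradient of the nuclear norm at $X$ when $\Delta(G)$ is small. No weighted norm of the displacement $N$ appears in it. Bounding that norm is what causes the factor $d$ in \cite{KMS}.

\begin{lemma}[Approximate Subgradient Inequality]\label{lem:key}
For all $X,G,N\in\R^{d_1\times d_2}$, $\eps>0$ and $0<\alpha\le1$,
\[
\nuc{X+N}\ge\nuc X+\ip{G-S(G),N}-\frac{d\eps}4-\frac{\Delta(G)}\alpha-\alpha\Big(\nuc N+\frac54d\eps\Big).
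\]
\end{lemma}

\subsection{Choice of the Correction}\label{sec:corr}
We consider three ways of choosing $U$. The last two take an integer $t\ge1$.
\begin{itemize}
\item[(N)] \emph{No correction:} $U=0$.
\item[(G)] \emph{Greedy correction:} start from $U=0$ and repeat the following $t$ times. Compute $Y=S_s(G(U))$. If $Y\ne0$, set
\[
U'=U+\frac{\fro Y^2}{\|\Pi_W(Y)\|_W^2}\,Y,\qquad U\leftarrow\frac{\ip{G(0),U'}-\nuc{U'}}{\|\Pi_W(U')\|_W^2}\,U'.
\]
\item[(A)] \emph{Accelerated correction:} run $t$ steps of FISTA from $U=0$ with step size $\eps$. The smooth term is $f(U)=\frac12\|Z(U)\|_W^2$, whose gradient is $-G(U)$. The nonsmooth term is $\nuc U+\frac\mu2\fro U^2$ with $\mu=8/(\eps t^2)$. Its proximal map is a scaled singular value thresholding.
\end{itemize}
Appendix~\ref{app:global} shows that the denominators in (G) are positive. For $t=1$, the rescaling in (G) has factor one, so the iteration consists of two solves with the same weights.

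\begin{algorithm}[Corrected \texttt{MatrixIRLS}]\label{alg}
The input is $\A$, $y$, $r$, a parameter $\theta\in(0,1]$ and a positive definite operator $W^{(0)}$. Let $X^{(0)}$ minimize $\ip{Z,W^{(0)}(Z)}$ over feasible $Z$, and put $\eps_{-1}=\infty$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $\eps_k=\min(\eps_{k-1},\theta\beta_r(X^{(k)})/d)$. If $\eps_k=0$, return $X^{(k)}$.
\item With $X=X^{(k)}$ and $\eps=\eps_k$, choose $U$ by (N), (G) or (A), and set $X^{(k+1)}=Z(U)+U$.
\end{enumerate}
\end{algorithm}
Rule (N) with $\theta=1$ is exactly the algorithm of \cite{KMS}. All statements below refer to iterations that are carried out.

\begin{remark}[Cost]
We have $\Pi_W=W^{-1}\A^*(\A W^{-1}\A^*)^\dagger\A$. For dense $\A$, forming and factoring the $m\times m$ matrix by standard linear algebra takes order $m^2dD$ operations. Each step of (G) or (A) then takes $O(mdD)$ operations, including its singular value decompositions. Here we use $m\ge D$, which the NSP forces. Hence $t\le d$ steps do not change the order of the cost of an iteration. With an iterative linear solver, in contrast, each right-hand side may cost as much as the first.
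\end{remark}

\section{Linear Convergence Rates}\label{sec:rates}
\subsection{Preliminaries}
The operator $\A$ satisfies the \emph{NSP of order $r$} with constant $\eta_r\in(0,1)$ if $\sum_{i\le r}\sigma_i(N)\le\eta_r\beta_r(N)$ for all $N\in\ker\A$. It then also satisfies the NSP of order one with some $\eta_1\le\eta_r$.

\begin{definition}[Condition Number]
Let
\[
\omega=\max_{0\ne N\in\ker\A}\frac{\fro N}{\nuc N},\qquad\pi_s=\max_{1\le\rank Y\le s}\frac{\fro{\Pi Y}}{\fro Y},\qquad\kappa=\max(1,d\,\omega^2\pi_s^2).
\]
\end{definition}
These numbers depend only on $\ker\A$. The matrices supported on $s$ fixed rows or columns of length $D$ form a space of dimension $sD>m$. So $\ker\A$ contains a nonzero matrix of rank at most $s$. Together with $\fro N^2\le\|N\|\nuc N$, this gives, under the NSP,
\begin{equation}\label{eq:omega}
r<s,\qquad1/s\le\omega^2\le\eta_1,\qquad1\le\kappa\le d\omega^2\le\eta_1d.
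\end{equation}
For $\theta<4(1-\eta_r)$, we use the positive constants
\[
\nu=\frac{1-\eta_r}{1+\eta_r},\qquad\zeta=1-\frac\theta{4(1-\eta_r)},\qquad c_0=2^{-15}\theta\nu^2\zeta^2.
\]

\subsection{Global Linear Convergence at a Dimension-Free Rate}
\begin{theorem}[Dimension-Free Global Rate]\label{thm:global}
Let $\A$ satisfy the NSP of order $r$ with any constant $\eta_r<1$. Let $\Xs$ be arbitrary and $y=\A(\Xs)$. Run Algorithm~\ref{alg} with any $W^{(0)}$ and with $\theta\in(0,1]$ such that $\theta<4(1-\eta_r)$. Then, for all $k$,
\[
\nuc{X^{(k)}-\Xs}\le\frac3{2\nu}(1-c_0\rho)^k\nuc{X^{(0)}-\Xs}+\frac{14}{\nu\zeta}\beta_r(\Xs),
\]
where
\[
\rho=\frac1{d\omega^2}\ \text{ for (N)},\qquad\rho=\min\Big(1,\frac t\kappa\Big)\ \text{ for (G)},\qquad\rho=\min\Big(1,\frac{t^2}{d\omega^2}\Big)\ \text{ for (A)}.
\]
In particular, rule (A) with $t=\lceil\sqrt d\,\rceil$, or with any $t\ge\sqrt{\eta_1d}$, converges with the factor $1-c_0$, which depends only on $\eta_r$ and $\theta$.
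\end{theorem}

The original smoothing rule $\theta=1$ is allowed for $\eta_r<3/4$. This contains both ranges treated in \cite{KMS}, so no tuning is needed there. For Gaussian measurements a single greedy step is enough.

\begin{corollary}[Gaussian Measurements]\label{cor:gauss}
Let $\A$ have independent standard Gaussian entries, with $16r(d_1+d_2)\le m<d_1d_2$. With probability at least $1-3\exp(-m/800)$, the NSP holds with $\eta_r=2/3$, and
\[
\pi_s^2\le\frac{50m}{dD},\qquad\kappa\le250.
\]
On this event, rule (G) with $t=1$ and $\theta=1$ satisfies
\[
\nuc{X^{(k)}-\Xs}\le8(1-c)^k\nuc{X^{(0)}-\Xs}+280\beta_r(\Xs)
\]
for all $\Xs$, $W^{(0)}$ and $k$, where $c>0$ is an absolute constant.
\end{corollary}

\begin{remark}[The Threshold $3/4$ is Sharp for $\theta=1$]
Let $r=1$, $d\ge3$ and $\Xs=\diag(2d,0,\dots,0)\in\R^{d\times d}$. Let $\ker\A$ be spanned by
\[
N=\diag\big(-\tfrac{3d}4-\tfrac12,\ \tfrac d2+1,\ \tfrac12,\dots,\tfrac12\big),
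\]
so that $\eta_1=\frac34+\frac1{2d}$. Choose $W^{(0)}$ such that $X^{(0)}=\Xs+N$. Then $\eps_0=1$, $Q=\diag(1,1,\frac12,\dots,\frac12)$ and $\ip{Q,N}=0$. Hence $Z(0)=X^{(0)}$ and $G(0)=Q$. Since $\|Q\|\le1$, all three rules give $U=0$, and the iteration never moves.
\end{remark}

\subsection{Fast Local Rate of the Uncorrected Algorithm}
The condition number also controls the basin of the original method.

\begin{theorem}[Enlarged Basin]\label{thm:local}
In the setting of Theorem~\ref{thm:global}, let $\Xs$ have rank $r$ and use rule (N). If
\[
\nuc{X^{(j)}-\Xs}\le\frac{\nu^2\zeta}{18}\cdot\frac{\sigma_r(\Xs)}{\eta_1\sqrt\kappa}
\]
for some $j$, then $\nuc{X^{(k)}-\Xs}\le\frac3{2\nu}(1-c_0)^{k-j}\nuc{X^{(j)}-\Xs}$ for all $k\ge j$.
\end{theorem}
On the event of Corollary~\ref{cor:gauss}, the algorithm of \cite{KMS} therefore has a basin whose radius is at least an absolute constant times $\sigma_r(\Xs)$.

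\paragraph{Impossibility of Dimension-Free Global Rates without Correction.}
Under the NSP alone there is no such basin. The following lower bound concerns a whole trajectory, and not only one step.

\begin{theorem}[No Dimension-Free Basin in the Worst Case]\label{thm:lower}
For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $\delta\in(0,1]$ and $c_\eta\delta^2d\ge1$. Then there are $r$, an operator $\A$ on $\R^{d\times d}$ with the NSP of order $r$ and constant $\eta$, a rank-$r$ matrix $\Xs$ and an initial weight $W^{(0)}$ such that rule (N) with $\theta=1$ satisfies
\[
0<\nuc{X^{(0)}-\Xs}\le\delta\,\sigma_r(\Xs),\qquad\nuc{X^{(k)}-\Xs}\ge\tfrac12\nuc{X^{(0)}-\Xs}\quad\text{for all }k\le c_\eta\delta^2d.
\]
\end{theorem}
Thus a dimension-free estimate as in Theorem~\ref{thm:local} fails for every relative radius $\delta(d)$ with $\delta(d)\sqrt d\to\infty$. For Gaussian measurements, too, the correction is needed for a dimension-free \emph{global} rate.

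\begin{proposition}[Logarithmic Delay]\label{prop:log}
Let $d_1=d_2=d>32$, $r=1$ and $m=32d$. Let $\Xs$ have rank one and norm one. On the event of Corollary~\ref{cor:gauss}, rule (N) with $\theta=1$ and $W^{(0)}=\mathrm{Id}$ satisfies $\nuc{X^{(0)}-\Xs}\le41$ and $\nuc{X^{(k)}-\Xs}\ge1-1600\cdot130^k/d$.
\end{proposition}

\section{Conclusion}
A nuclear norm term in the majorizer removes the dimension from the global rate of harmonic-mean IRLS, over the whole range of the NSP. Without it, the worst-case basin has radius of order $\sigma_r(\Xs)/\sqrt d$.

The results have limits. Under the NSP alone, the number of reweightings per digit is dimension-free, but our bound on the number of right-hand sides is of order $\sqrt{\eta_1d}$. For rank-one measurements we have $\pi_s=1$, so our analysis does not show that one greedy step suffices there. The constants are far from optimized, and no numerical experiments were run.

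\appendix
\section{Proofs of Main Results}\label{app:main}
We abbreviate $e=d\eps$.

\subsection{Proofs of Proposition~\ref{prop:descent} and Lemma~\ref{lem:key} (Majorization Properties)}
\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Write $Z=Z(U)$ and $G=G(U)$. Feasibility holds by definition, and $G\perp\ker\A$ is the optimality condition for $Z$. The descent estimate follows from $\J_\eps(Z+U)\le\J_\eps(Z)+\nuc U$ and \eqref{eq:maj}. Since $X-Z-U\in\ker\A$ and $W(Z-X)=G-Q$,
\[
\tfrac12\|X\|_W^2-\tfrac12\|Z\|_W^2=\tfrac12\|X-Z\|_W^2+\ip{G,X-Z}=\tfrac12\Delta(G)+\ip{G,U}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The idea is to work in the singular bases of $G$ instead of those of $X$. Let $G=\sum_i\gamma_iu_iv_i^\top$, and define
\[
C=\sum_ic_iu_iv_i^\top,\qquad c_i=\min(1,(1+\alpha)\gamma_i).
\]
Then $\|C\|\le1$ and $\|C-(G-S(G))\|\le\alpha$. Therefore
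\begin{equation}\label{eq:k1}
\nuc{X+N}\ge\ip{C,X+N}\ge\ip{C,X}+\ip{G-S(G),N}-\alpha\nuc N.
\end{equation}
It remains to compare $\ip{C,X}$ with $\ip{Q,X}$.

Split $X=X'+\eps Q$, where $X'$ has the singular values $(\sigma_i-\eps)_+$. Put
\[
K_1=L_1-\eps I=(X'X'^\top)^{1/2},\qquad K_2=L_2-\eps I=(X'^\top X')^{1/2},\qquad\mathcal K(G)=\tfrac12(K_1G+GK_2).
\]
Then $\mathcal K(Q)=X'$ and $\ip{Q,X'}=\nuc{X'}$. Moreover $\Delta(G)=\Delta'+\Delta''$, where $\Delta'=\ip{G-Q,\mathcal K(G-Q)}$ and $\Delta''=\eps\fro{G-Q}^2$.

\emph{Step 1: The part $X'$.} Set
\[
\ell_i=\tfrac12(u_i^\top K_1u_i+v_i^\top K_2v_i),\qquad x_i=u_i^\top X'v_i,\qquad R=\nuc{X'}-\sum_i\ell_i.
\]
Expanding $X'$ in its singular vectors and using $2ab\le a^2+b^2$ gives $x_i\le\ell_i$. Also $\ell_i\ge0$ and $R\ge0$, because $K_1$ and $K_2$ are positive semidefinite with trace $\nuc{X'}$. Direct expansion gives
\begin{align*}
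\Delta'=\sum_i\gamma_i^2\ell_i-2\sum_i\gamma_ix_i+\nuc{X'}&=R+\sum_i(1-\gamma_i)^2\ell_i+\sum_i2\gamma_i(\ell_i-x_i),\\
\ip{Q-C,X'}&=R+\sum_i(1-c_i)\ell_i+\sum_ic_i(\ell_i-x_i).
\end{align*}
We compare these term by term. First, $c_i\le2\gamma_i$. Second, if $c_i<1$, then $z=1-\gamma_i>0$ and
\[
1-c_i=(1+\alpha)z-\alpha\le2z-\alpha\le z^2/\alpha.
\]
Hence $\ip{Q-C,X'}\le\Delta'/\alpha$.

\emph{Step 2: The part $\eps Q$.} The projection onto the spectral unit ball is nonexpansive and fixes $Q$. So $\fro{G-S(G)-Q}\le\fro{G-Q}$. With $\nuc Q\le d$ and $\fro Q\le\sqrt d$, we get
\[
\ip{Q-C,\eps Q}\le\alpha e+\eps\sqrt d\,\fro{G-Q}=\alpha e+\sqrt{e\Delta''}\le\tfrac54\alpha e+\Delta''/\alpha.
\]
The two steps and \eqref{eq:Q} give $\ip{C,X}\ge\nuc X-e/4-\Delta(G)/\alpha-\frac54\alpha e$. Insert this into \eqref{eq:k1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global} (Global Linear Convergence)}\label{app:global}
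Define
\[
\Gamma(G)=\Delta(G)+e\,\omega^2\fro{S_s(G)}^2.
\]
We first show that each rule gains a multiple of $\Gamma(G)$ for some $G\perp\ker\A$. We then bound $\Gamma(G)$ from below for all such $G$.

\begin{lemma}[Gain of the Corrections]\label{lem:gain}
For each of the three rules there is $G\perp\ker\A$ with $\Phi(U)\ge\rho\,\Gamma(G)/32$.
\end{lemma}
\begin{proof}
Since $V-\Pi_W(V)\in\ker\A$ and $\A(\Pi V)=\A(V)$, we have
\begin{equation}\label{eq:expand}
f(U+V)=f(U)-\ip{G(U),V}+\tfrac12\|\Pi_W(V)\|_W^2,\qquad\|\Pi_W(V)\|_W^2\le\|\Pi V\|_W^2\le\frac{\fro{\Pi V}^2}\eps.
\end{equation}

\emph{Rule (N).} Take $G=G(0)$. Since $\|Q\|\le1$, we have $\eps\fro{S(G)}^2\le\eps\fro{G-Q}^2\le\Delta(G)$. Hence $\Gamma(G)\le2d\omega^2\Delta(G)=4\Phi(0)/\rho$.

\emph{Rule (G).} Let $U_j$ be the matrix after $j$ steps, $G_j=G(U_j)$ and $Y_j=S_s(G_j)$. We show by induction that
\begin{equation}\label{eq:greedy}
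\Phi(U_j)=\tfrac12\Delta(G_j),\qquad\Phi(U_{j+1})\ge\Phi(U_j)+\frac\eps{2\pi_s^2}\fro{Y_j}^2.
\end{equation}
The identity holds for $j=0$ by \eqref{eq:Phi}. A step with $Y_j=0$ changes nothing, so let $Y_j\ne0$. Then $\ip{G_j,Y_j}-\nuc{Y_j}=\fro{Y_j}^2>0$. In particular $Y_j\notin\ker\A$, so $\Pi_W(Y_j)\ne0$. By \eqref{eq:expand} and the triangle inequality,
\[
\Phi(U')\ge\Phi(U_j)+\frac{\fro{Y_j}^4}{2\|\Pi_W(Y_j)\|_W^2}\ge\Phi(U_j)+\frac\eps{2\pi_s^2}\fro{Y_j}^2>\Phi(0).
\]
For $a\ge0$, equation \eqref{eq:expand} gives
\[
\Phi(aU')=\Phi(0)+a\big(\ip{G(0),U'}-\nuc{U'}\big)-\tfrac12a^2\|\Pi_W(U')\|_W^2.
\]
The linear coefficient is positive because $\Phi(U')>\Phi(0)$. Thus $U'\notin\ker\A$, and the rescaling in (G) selects the maximizer $a>0$. Its first-order condition is $\ip{G_{j+1},U_{j+1}}=\nuc{U_{j+1}}$. By \eqref{eq:Phi}, this completes the induction.

Now choose $j<t$ with $\fro{Y_j}$ smallest. Since $\eps/\pi_s^2\ge e\omega^2/\kappa$, \eqref{eq:greedy} gives both
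\[
\Phi(U_t)\ge\tfrac12\Delta(G_j)\qquad\text{and}\qquad\Phi(U_t)\ge\frac t{2\kappa}e\omega^2\fro{Y_j}^2.
\]
Averaging yields $\Phi(U_t)\ge\rho\,\Gamma(G_j)/4$.

\emph{Rule (A).} By \cite[Theorem 4.4]{BT}, $t$ steps of FISTA from $0$ have objective error at most $2L\fro{\bar U}^2/(t+1)^2$. Here $\bar U$ is the minimizer, and $1/L$ is the step size, with $L$ a Lipschitz constant of $\nabla f$. By \eqref{eq:expand} we may take $L=1/\eps$, so the error is at most $\frac\mu4\fro{\bar U}^2$.

Let $G=G(\bar U)$. Optimality means that $G-\mu\bar U$ is a subgradient of the nuclear norm at $\bar U$. Thus $\mu\bar U$ is the proximal point of the nuclear norm at $G$, which is $S(G)$, and $\ip{G,\bar U}-\nuc{\bar U}=\mu\fro{\bar U}^2$. By \eqref{eq:Phi},
\[
\Phi(U)\ge\Phi(\bar U)-\frac{3\mu}4\fro{\bar U}^2=\frac12\Delta(G)+\frac{\eps t^2}{32}\fro{S(G)}^2\ge\frac\rho{32}\Gamma(G).\qedhere
\]
\end{proof}

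The NSP enters through the next lemma, which is proved in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:nsp}
Assume the NSP. For feasible $X$, put $g=\nuc X-\nuc\Xs$, $\beta_\star=\beta_r(\Xs)$ and $\bar g=g+2\beta_\star$. Then
\[
\nu\nuc{X-\Xs}\le\bar g,\qquad(1-\eta_r)\beta_r(X)\le\bar g,\qquad g\le2\beta_r(X).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $\E_k=\J_{\eps_k}(X^{(k)})-\nuc\Xs$. By Proposition~\ref{prop:descent} and Lemma~\ref{lem:gain}, this sequence is nonincreasing. Fix $k$ with $\eps_k>0$. Write $X=X^{(k)}$, $\eps=\eps_k$ and $N=\Xs-X$.

By Lemma~\ref{lem:nsp}, $e\le\theta\beta_r(X)\le4(1-\zeta)\bar g$. Also $e=d\eps_j=\theta\beta_r(X^{(j)})$ for some $j\le k$, and $\E_k\le\E_j\le\frac52\beta_r(X^{(j)})$. With $\E_k\le g+e/2$, we obtain
\begin{equation}\label{eq:compare}
e\le4\bar g,\qquad g-\frac e4\ge\zeta\bar g-2\beta_\star,\qquad\E_k\le3\bar g,\qquad\E_k\le\frac{5e}{2\theta}.
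\end{equation}
If $\zeta\bar g<4\beta_\star$, then $\E_{k+1}\le\E_k\le12\beta_\star/\zeta$.

Suppose instead that $\zeta\bar g\ge4\beta_\star$, so that $g-e/4\ge\zeta\bar g/2>0$. Take $G$ from Lemma~\ref{lem:gain} and put $Y=S_s(G)$. By \eqref{eq:omega}, $\|S(G)-Y\|\le\fro Y/\sqrt s\le\omega\fro Y$. Since $N\in\ker\A$, we have $\ip{G,N}=0$ and
\[
\ip{S(G),N}\le\fro Y\fro N+\|S(G)-Y\|\nuc N\le2\omega\fro Y\nuc N.
\]
Apply Lemma~\ref{lem:key} with $\alpha=\nu\zeta/24$. As $\nuc N\le\bar g/\nu$ and $\nuc N+\frac54e\le6\bar g/\nu$, it gives
\[
\frac{\zeta\bar g}2\le\frac{24\Delta(G)}{\nu\zeta}+\frac{\zeta\bar g}4+\frac{2\omega\fro Y}\nu\,\bar g.
\]
Hence $\Delta(G)\ge\nu\zeta^2\bar g/192$ or $\omega\fro Y\ge\nu\zeta/16$. In both cases \eqref{eq:compare} yields $\Gamma(G)\ge\theta\nu^2\zeta^2\E_k/640$. Proposition~\ref{prop:descent} and Lemma~\ref{lem:gain} now give $\E_{k+1}\le(1-c_0\rho)\E_k$.

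By induction, $\E_k\le\max\{(1-c_0\rho)^k\E_0,\,12\beta_\star/\zeta\}$ for all $k$. Finally, Lemma~\ref{lem:nsp} and $d\eps_k\le\beta_r(X^{(k)})\le\nuc{X^{(k)}-\Xs}+\beta_\star$ give
\begin{equation}\label{eq:sandwich}
\nu\nuc{X^{(k)}-\Xs}-2\beta_\star\le\E_k\le\tfrac32\nuc{X^{(k)}-\Xs}+\tfrac12\beta_\star.
\end{equation}
The theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} (Local Linear Convergence)}
Fix $k\ge j$ and keep the notation above. Now $\beta_\star=0$ and $\bar g=g$. Put $\sigma=\sigma_r(\Xs)$, $G=G(0)$ and $\Delta=\Delta(G)$. By monotonicity of $\E_k$ and \eqref{eq:sandwich},
\[
\delta:=\frac{\|N\|}\sigma\le\frac{\eta_1\nuc N}\sigma\le\frac{3\eta_1}{2\nu\sigma}\nuc{X^{(j)}-\Xs}\le\frac{\nu\zeta}{12\sqrt\kappa}.
\]
We have $\E_{k+1}\le\E_k-\Delta/2$. By \eqref{eq:sandwich}, it suffices to prove $\Delta\ge2c_0\E_k$. If $\Delta\ge e$, this follows from \eqref{eq:compare}. So let $\Delta<e$, which implies $\fro G\le\fro Q+\sqrt{\Delta/\eps}\le2\sqrt d$.

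Work in singular bases of $X$, and write $X=\diag(\Sigma_1,\Sigma_2)$ with $\Sigma_1\in\R^{r\times r}$. By Weyl's inequality, $\sigma_r(X)\ge3\sigma/4$ and $\sigma_r(\Sigma_1+N_{11})\ge\sigma/2$. Since $X+N$ has rank $r$, its Schur complement vanishes:
\[
\Sigma_2+N_{22}=N_{21}(\Sigma_1+N_{11})^{-1}N_{12}.
\]
Let $P$ have this matrix as its lower right block and zeros elsewhere. Then $\rank P\le r<s$, $\fro P\le2\delta\fro N$ and $\nuc P\le2\delta\nuc N$. Using $G=\Pi G$, we get
\[
\ip{G-Q,P}\le\fro G\,\pi_s\fro P+\nuc P\le(4\sqrt\kappa+2)\,\delta\nuc N\le\zeta g/2.
\]
The lower right block of $N-P$ is $-\Sigma_2$. All its other entries have weight at most $2/\sigma_r(X)$. Hence
\[
\|N-P\|_W^2\le\frac{2\fro N^2}{\sigma_r(X)}+\beta_r(X)\le2\nuc N\le\frac{2g}\nu.
\]
By \eqref{eq:compare}, \eqref{eq:Q} and the Cauchy--Schwarz inequality,
\[
\zeta g\le g-e/4\le-\ip{Q,N}=\ip{G-Q,N}\le\sqrt{2g\Delta/\nu}+\zeta g/2.
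\]
Thus $\Delta\ge\nu\zeta^2g/8\ge\nu\zeta^2\E_k/24\ge2c_0\E_k$.\qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:log} (Lower Bounds)}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a sphere of feasible matrices around $\Xs$ on which one singular value vanishes. Near the sphere, the corresponding weight is large and radial steps are short. A slow tangential drift pushes the iterate outward and cancels them. The notation is local to this proof.

Fix an integer $K\ge1+9/\eta$, so that $K\ge11$. The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $K$. The number $\xi>0$ is sufficiently small in terms of $K$.

\emph{Step 1: The instance.} Put $c_\eta=\xi^4/(16K^2)$ and
\[
\sigma=2K/\delta,\qquad\ell=\lfloor\xi^2\sqrt d/\sigma\rfloor,\qquad p=2\ell+1,\qquad r=p+1,\qquad q=Kr.
\]
The assumption gives $\ell\ge2$ and $\ell^2\ge c_\eta\delta^2d$. Index the coordinates of $\R^p$ by $i=-\ell,\dots,\ell$. Let $M=\diag(\sqrt{\mu_i})$ with $\mu_i=K^2(1+\xi i/\ell)$.

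Take unit vectors $a_1,a_2\in\R^2$ whose angle has sine $1/\sigma$. Put $P=\sigma a_1a_1^\top$ and $R=\sigma(a_2a_2^\top-a_1a_1^\top)$. Then $R$ has the eigenvalues $\pm1$, and $P+zR$ has trace $\sigma$ and determinant $z(1-z)$. For $x\in\R^p$, define
\[
E(x)=\begin{pmatrix}0&x^\top\\x&0\end{pmatrix}\in\R^{r\times r},\qquad N(x)=(R\otimes E(x))\oplus(q^{-1}I_q\otimes Mx),\qquad\Xs=(P\otimes I_r)\oplus0.
\]
These matrices have $2r+qp=O(\ell^2)\le d$ rows and fewer columns. We pad them with zeros to size $d\times d$, and choose $\A$ with kernel $\{N(x):x\in\R^p\}$. The matrix $\Xs$ has rank $r$ and $\sigma_r(\Xs)=\sigma$.

The nonzero singular values of $N(x)$ are $|x|$, four times, and $|Mx|/q$, $q$ times. The $r$ largest sum to at most $4|x|+|Mx|/K\le9|Mx|/K$. The others sum to at least $(1-1/K)|Mx|$. So the NSP holds with constant $9/(K-1)\le\eta$.

Call $x$ \emph{admissible} if $u:=1-|x|$ lies in $[0,\xi/\sigma]$. In that case
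\begin{equation}\label{eq:l0}
\nuc{N(x)}=4+K+O(\xi)\le2K=\delta\sigma.
\end{equation}
Write the iterates as $X^{(k)}=\Xs+N(x^{(k)})$. Any $x^{(0)}$ can be realized, by choosing an inner product in which $X^{(0)}\notin\ker\A$ is orthogonal to $\ker\A$. By \eqref{eq:l0}, it suffices to find a trajectory that is admissible for $k\le\ell^2$.

\emph{Step 2: The weighted least squares problem.} Let the current $x$ be admissible and put $v=x/|x|$. The iterate has rank at least $q>r$, so \eqref{eq:l0} gives $0<\eps\le2K/d$. Consequently
\begin{equation}\label{eq:l1}
\sigma^2\eps=O(\xi^4/\ell^2),\qquad q\eps=O(\xi^4),\qquad\lambda:=\max(\sigma u,\sigma^2\eps)\le\xi.
\end{equation}
The next iterate is $x+h$, where $h$ minimizes $\ip{Q,N(h)}+\frac12\|N(h)\|_W^2$. Write $h=h_\parallel v+w$ with $w\perp v$. The operator $W$ respects direct sums, so we treat the two blocks separately.

The first block of the iterate is the symmetric matrix $X_1=P\otimes I+R\otimes E(x)$. In an eigenbasis of $E(v)$, it equals $(P+|x|R)\oplus(P-|x|R)\oplus(P\otimes I_{p-1})$. In this decomposition $R\otimes E(v)=R\oplus(-R)\oplus0$, while $R\otimes E(w)$ has zero diagonal blocks. By invariance under orthogonal maps of $\R^p$ that fix $v$, the first block contributes
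\[
g_1h_\parallel+\tfrac12\Lambda h_\parallel^2+\tfrac12\alpha|w|^2.
\]
We claim that
\begin{equation}\label{eq:l2}
|g_1|\le4,\qquad\Lambda\asymp1/\lambda,\qquad0\le\alpha\le9.
\end{equation}
The first bound follows from $\|Q\|\le1$ and $\nuc{R\otimes E(v)}=4$.

For the second, let $\chi(z)=\frac12\big(\sigma-\sqrt{\sigma^2-4z(1-z)}\big)$ be the smaller eigenvalue of $P+zR$, where $z=\pm|x|$. The diagonal entry of $R$ at the corresponding eigenvector is $\chi'(z)$, and $|\chi'(z)|\asymp1/\sigma$. Its weight is $1/\max(|\chi(z)|,\eps)$, where $\chi(|x|)\asymp u/\sigma$ and $|\chi(-|x|)|\asymp1/\sigma$. The other entries of $R$ have weight $O(1/\sigma)$. So $\Lambda$ is a term of order $\sigma^{-2}/\max(u/\sigma,\eps)=1/\lambda$ plus nonnegative terms of size $O(1/\sigma)$.

For the third, let $|w|=1$, $B=R\otimes E(w)$ and $\Omega=I_2\otimes(0\oplus(wv^\top-vw^\top))$. Then $|x|B=\Omega X_1-X_1\Omega$ and $\fro B=\fro\Omega=2$. In an eigenbasis of $X_1$ with eigenvalues $\chi_i$, this reads $|x|B_{ij}=(\chi_j-\chi_i)\Omega_{ij}$. Therefore
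\[
\alpha=\sum_{i,j}\frac{2B_{ij}^2}{\max(|\chi_i|,\eps)+\max(|\chi_j|,\eps)}\le\frac2{|x|}\sum_{i,j}|B_{ij}\Omega_{ij}|\le\frac8{|x|}\le9.
\]

The second block has $q$ singular values equal to $\tau/q>\eps$, where $\tau=|Mx|=K+O(\xi)$. In each copy, the direction of $Mx$ has weight $q/\tau$. The directions orthogonal to it have weight $q\gamma$, where $\gamma=2/(\tau+q\eps)=2/K+O(\xi)$. This block contributes
\[
\frac{\ip{M^2x,h}}\tau+\frac\gamma2|Mh|^2-\frac12\Big(\gamma-\frac1\tau\Big)\frac{\ip{M^2x,h}^2}{\tau^2}.
\]

\emph{Step 3: One iteration.} At the minimizer, twice the quadratic part equals minus the linear part. Since $\gamma\ge1/\tau$ and $M^2x/\tau=Kv+O(\xi)$, this gives
\[
\Lambda h_\parallel^2+|Mh|^2/\tau=O(|h_\parallel|+\xi|h|).
\]
By \eqref{eq:l2} and Young's inequality, $\Lambda h_\parallel^2+|h|^2=O(\lambda+\xi^2)=O(\xi)$. In particular $h_\parallel=O(\xi)$. The stationarity equation is
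\begin{equation}\label{eq:l3}
(g_1+\Lambda h_\parallel)v+\alpha w+\gamma M^2h+bM^2x=0,\qquad b=\frac1\tau-\Big(\gamma-\frac1\tau\Big)\frac{\ip{M^2x,h}}{\tau^2}.
\end{equation}
Its component orthogonal to $v$ gives $(\alpha+\gamma K^2)w=O(\xi)$. Thus $|h|=O(\xi)$ and $b=1/K+O(\xi)$. Its component along $v$ then gives $\Lambda h_\parallel=-(K+g_1)+O(\xi)$. So
\begin{equation}\label{eq:l4}
-h_\parallel\asymp\lambda,\qquad|h|=O(\xi).
\end{equation}
Substitute $w=h-h_\parallel v$ into \eqref{eq:l3} and read it coordinatewise:
\[
h_i=\psi(\mu_i)x_i,\qquad\psi(\mu)=\frac{a-b\mu}{\alpha+\gamma\mu},\qquad a=\frac{\alpha h_\parallel-g_1-\Lambda h_\parallel}{|x|}=K+O(\xi).
\]
On $[\mu_{-\ell},\mu_\ell]$ we have
\begin{equation}\label{eq:l5}
\psi=O(\xi),\qquad-\psi'=\frac{b\alpha+a\gamma}{(\alpha+\gamma\mu)^2}\asymp1,\qquad\psi''=O(1).
\end{equation}

\emph{Step 4: The drift persists.} Choose $x^{(0)}$ to be a positive multiple of $(\exp(-i^2))_i$. Suppose that $x^{(0)},\dots,x^{(k)}$ are admissible and $k\le\ell^2$. Then $x=x^{(k)}$ has positive entries, and
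\[
\log x_i=\text{const}-i^2+\sum_{j<k}\log(1+\psi_j(\mu_i)).
\]
By \eqref{eq:l5}, the sum has first differences $O(k\xi/\ell)=O(\xi\ell)$ and second differences $O(k\xi^2/\ell^2)=O(\xi^2)$ in $i$. At both ends of the index range, the first difference of $-i^2$ has size $2\ell-1$. So the largest entry $x_i$ has an interior index, and $x_{i-1}x_{i+1}\ge\exp(-3)x_i^2$. It follows that $|x|^2-\max_ix_i^2\gtrsim1$.

Now $w_i=(\psi(\mu_i)-h_\parallel/|x|)x_i$. By \eqref{eq:l5}, the values $\psi(\mu_i)$ are separated by $\gtrsim\xi/\ell$. So all but at most one of the factors in parentheses have size $\gtrsim\xi/\ell$. Hence
\begin{equation}\label{eq:l6}
|w|^2\gtrsim\xi^2/\ell^2.
\end{equation}

\emph{Step 5: Choice of the initial radius.} Let $u_k=1-|x^{(k)}|$. We have $|x+h|^2=|x|^2+2|x|h_\parallel+|h|^2$. In the situation of Step 4, this has two consequences.
\begin{itemize}
\item If $u_k=0$, then $|h_\parallel|=O(\xi^4/\ell^2)$ by \eqref{eq:l1} and \eqref{eq:l4}. So \eqref{eq:l6} gives $u_{k+1}<0$.
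\item If $u_k=\xi/\sigma$, then $\lambda=\xi$. So \eqref{eq:l4} gives $|x+h|<|x|$, that is, $u_{k+1}>\xi/\sigma$.
\end{itemize}
Suppose that $I_k$ is a closed interval of values of $u_0$ on which $x^{(0)},\dots,x^{(k)}$ are admissible and on which $u_k$ maps onto $[0,\xi/\sigma]$. For $k=0$, take $I_0=[0,\xi/\sigma]$. The function $u_{k+1}$ is continuous on $I_k$, because $\eps$, $L_1$ and $L_2$ depend continuously on the iterates. It takes a value below $0$ and a value above $\xi/\sigma$. Hence it maps some closed subinterval $I_{k+1}$ onto $[0,\xi/\sigma]$. Any point of $I_{\ell^2}$ gives the required trajectory.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Here $\pi_s\le40/\sqrt d$. Every $G\perp\ker\A$ satisfies $\|G\|\le\pi_s\fro G$, as one sees by testing against rank-one matrices. Since $X^{(0)}=\Pi\Xs$, we get $\fro{X^{(0)}}\le\pi_s$. Hence $\nuc{X^{(0)}}\le40$ and $\|X^{(0)}\|\le1600/d$.

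In iteration $k$, the matrix $G=G(0)$ satisfies $\Delta(G)\le2\E_k\le5e$, by Proposition~\ref{prop:descent}, $\E_{k+1}\ge0$ and \eqref{eq:compare}. So $\fro G\le(1+\sqrt5)\sqrt d$ and $\|G\|\le130$. Now $X^{(k+1)}=\frac12(L_1G+GL_2)$ and $\eps_k\le\|X^{(k)}\|$. Therefore $\|X^{(k+1)}\|\le130\|X^{(k)}\|$, and the claim follows from $\nuc{X^{(k)}-\Xs}\ge1-\|X^{(k)}\|$.
\end{proof}

\section{Complementary Proofs}\label{app:comp}
\subsection{Proof of Lemma~\ref{lem:nsp} (Consequences of the NSP)}
The first and third inequalities are known \cite[Lemma 6.6]{FRW}. Let $N=\Xs-X$, $a=\sum_{i\le r}\sigma_i(N)$ and $b=\beta_r(N)$, so that $a\le\eta_rb$. Mirsky's inequality $\nuc{\Xs-N}\ge\sum_i|\sigma_i(\Xs)-\sigma_i(N)|$ gives $\bar g\ge b-a\ge\nu(a+b)$. This is the first claim. Exchanging $X$ and $\Xs$ in it gives the third.

The same bound gives $\eta_r\bar g\ge(1-\eta_r)a$. The triangle inequality for the sum of the $r$ largest singular values gives $\bar g\ge\beta_r(X)-a$. Adding $1-\eta_r$ times this inequality to the previous one gives the second claim.\qed

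\subsection{Proof of Corollary~\ref{cor:gauss} (Gaussian Measurements)}
Let $T$ be a closed set of matrices of unit Frobenius norm, and let $w(T)=\mathbb E\sup_{N\in T}\ip{\Xi,N}$ for a standard Gaussian matrix $\Xi$. By Gordon's comparison inequalities and Gaussian concentration \cite{Gor,DS}, each of the bounds
\[
\min_T|\A(N)|\ge\sqrt{m-1}-w(T)-u,\quad\max_T|\A(N)|\le\sqrt m+w(T)+u,\quad\sigma_m(\A)\ge\sqrt{dD}-\sqrt m-u
\]
holds with probability at least $1-\exp(-u^2/2)$. Moreover $\mathbb E\|\Xi\|\le\sqrt{d_1}+\sqrt{d_2}$. We take $u=\sqrt m/20$ and write $n=d_1+d_2$. Note that $m\ge64$.

Apply the first bound to the set $T$ defined by $\nuc N\le0.9\sqrt{m/(2n)}$. It has $w(T)\le0.9\sqrt m$, so it does not meet $\ker\A$. Thus $\omega^2\le2.5n/m\le5D/m$. For $N\in\ker\A$, we get $\sum_{i\le r}\sigma_i(N)\le\sqrt r\,\omega\nuc N\le\frac25\nuc N$. This is the NSP with $\eta_r=2/3$.

Apply the second bound to the matrices of rank at most $s$. Since $sD\le17m/16$, this set has $w(T)\le2\sqrt{sD}\le2.1\sqrt m$. So $|\A(Y)|\le3.2\sqrt m\fro Y$ whenever $\rank Y\le s$. If $m\le dD/4$, the third bound gives $\sigma_m(\A)\ge0.475\sqrt{dD}$. Then $\fro{\Pi Y}\le|\A(Y)|/\sigma_m(\A)$ yields $\pi_s^2\le50m/(dD)$. If $m>dD/4$, the same bound follows from $\pi_s\le1$.

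Therefore $\kappa\le250$. Theorem~\ref{thm:global} applies with $\nu=1/5$, $\zeta=1/4$ and $\rho\ge1/250$.\qed

\end{document}
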